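# Multilevel Thinning: Mean-Field Equilibria Below the Monte Carlo Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mean-field Langevin dynamics approximates the minimizer $\pi$ of an entropy-regularized objective by $N$ interacting particles, which integrate test functions with error $N^{-1/2}$. Kernel thinning was recently shown to lower the cost of each iteration from $N^2$ to $N^{3/2}$ pairwise interactions. We determine how many interactions this integration accuracy requires. For a convex pairwise objective whose interaction lies in a bounded reproducing kernel Hilbert space, the answer is $N^{2/3}$ *in total*, up to logarithmic factors. This is fewer than one interaction per particle. For interactions of order $s$, the answer is $N^{s/(s+1)}$. The upper bound holds at every temperature, with constants independent of the dimension, and the lower bound holds for all adaptive randomized algorithms. Our algorithm uses nodes that can be prepared in near-linear time without evaluating the interaction. For stationary kernels on the torus, the entire running time is sublinear in $N$.

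## 1 Introduction

Training wide neural networks, quantizing distributions and computing predictively oriented posteriors all lead to the same problem: find the minimizer $\pi$ of

$$\mathscr F(\mu)=F(\mu)+\mathrm{KL}(\mu\,\|\,p),\tag{1}$$

where $F$ is convex and nonlinear and $p$ is a reference distribution. The usual method is mean-field Langevin dynamics (MFLD) with $N$ particles. Its dominant cost is often the evaluation of interactions between particles, each of which may involve a dataset or a differential equation.

Chen et al. (2026) observed that when the interaction lies in a reproducing kernel Hilbert space (RKHS), each particle needs to see only a coreset of $\sqrt N$ others. Their algorithm, KT-MFLD, uses $N^{3/2}$ interactions per iteration. Up to logarithms, their bound reaches the quality of $N$ independent draws from $\pi$ after $N$ iterations, so the total is $N^{5/2}$. For interactions of order $s$, they propose a cost of $N^{(s+1)/2}$ per iteration and leave convergence open.

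How far can the RKHS assumption reduce the number of interactions? A natural floor is $N$, since a sampler that spent a single interaction on each exact draw would already use that many. We show that the true complexity is below this floor.

| Method | Pairwise interactions for integration error $N^{-1/2}$, up to logarithms |
|---|---|
| MFLD (bound of Nitanda et al., 2025) | $N^3$ |
| KT-MFLD (bound of Chen et al., 2026) | $N^{5/2}$ |
| Ideal sampler, one interaction per draw | $N$ |
| Multilevel thinning (Theorem 3.3) | $N^{2/3}$ |
| Lower bound (Theorem 3.4) | $N^{2/3}$ |

The exponent comes from thinning both arguments of the interaction, at many resolutions. The errors of two independent coresets of sizes $n\ge n'$ jointly contribute about $1/(n\sqrt{n'})$ to a double integral, and this contribution costs $nn'$ to compute. Among the contributions larger than $N^{-1/2}$, the most expensive has $n=n'=N^{1/3}$. To bring the nonlinear problem to this form, we solve it roughly on coresets of size $N^{1/4}$ and then square the error by an adjoint correction.

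**Notations:** We write $\mu(g)=\int g\,\mathrm d\mu$, and $\|\cdot\|_k$ for the norm of the RKHS $\mathcal H_k$, taken to be infinite outside $\mathcal H_k$. The constant $B$ is defined in Assumption 3.2. Constants $C_s$ depend only on $s$, and $C$ denotes a quantity at most $e^{C_s(1+B)}$. We write $X\lesssim Y$ for $X\le C(\log 2N)^{C_s}Y$. Running times count real operations and random draws.

## 2 Background

Let $\mathcal X$ be $\mathbb R^d$ or the torus $\mathbb T^d=(\mathbb R/\mathbb Z)^d$, and let $p$ be any probability measure on it. For $s\ge2$ and a bounded symmetric measurable $W:\mathcal X^s\to\mathbb R$, consider

$$F(\mu)=\frac1s\int W\,\mathrm d\mu^{\otimes s},\qquad \Phi[\mu](x)=\int W(x,y)\,\mu^{\otimes(s-1)}(\mathrm dy).$$

Here $\Phi[\mu]$ is the first variation of $F$. Terms of lower order can be absorbed into $W$. In particular, take the objective of Chen et al. (2026) with pair interaction $q_2$, linear term $q_3$, confinement $\zeta$ and temperature $\sigma$. It corresponds to $s=2$, $p=\mathcal N(0,\frac\sigma\zeta\mathrm{Id})$ and $W(x,y)=(q_2(x,y)+q_3(x)+q_3(y))/\sigma$.

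**The Minimizer.** For bounded $f$, let $\mu_f=e^{-f}p/p(e^{-f})$. If $F$ is convex, then (1) has a unique minimizer, by strict convexity and weak compactness of entropy sublevel sets in $L^1(p)$. It satisfies

$$\pi=\mu_{f_*},\qquad f_*=\Phi[\pi],\tag{2}$$

because the derivative of $\mathscr F$ from $\pi$ towards $\mu_{f_*}$ is at most $-\mathrm{KL}(\pi\|\mu_{f_*})$.

**Other Approaches.** Particle methods have been accelerated by random batches (Jin et al., 2020), virtual particles (Tankala et al., 2025) and better samplers for the finite system (Kook et al., 2024; McLatchie et al., 2026). Finite-particle bias correction is the subject of arXiv:2612.13331. Multi-index Monte Carlo for McKean–Vlasov equations reaches cost $N$ up to logarithms (Haji-Ali and Tempone, 2018). We know of no earlier dimension-free bound below $N$ for (1).

The closest complexity result is due to Heinrich and Mathé (1993). They found the optimal randomized rate $n^{-1/2-r/(2d)}$ for functionals of linear Fredholm equations with $C^r$ kernels. That gain over Monte Carlo vanishes as $d$ grows, whereas ours does not.

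**Kernel Thinning.** We need random integration rules that are much better than Monte Carlo on an RKHS and no worse than Monte Carlo on $L^2(p)$.

**Proposition 2.1 (Base rules).** *Let $\bar k$ be a kernel with $\bar k(x,x)\le1$, and let $n$ be a power of two. There is a random probability measure $P_n$ with $O(n\log 2n)$ atoms such that, for every bounded $g$, we have $\mathbb EP_n(g)=p(g)$ and*

$$\mathbb E|P_n(g)-p(g)|^2\le O(\log^2 2n)\,\min\Big\{\frac{\|g\|_{\bar k}^2}{n^2},\ \frac{p(g^2)}{n}\Big\}.\tag{3}$$

*(a) In general, $P_n$ can be built from $n^2$ draws from $p$, using $O(n^2\log 2n)$ kernel evaluations and operations.*

*(b) If $p$ is uniform on $\mathbb T^d$ and $\bar k$ is continuous and stationary, then $O(dn\log^2 2n)$ kernel evaluations and operations suffice.*

Part (a) is Compress (Shetty et al., 2022) with kernel halving (Dwivedi and Mackey, 2024), implemented by the self-balancing walk of Alweiss et al. (2021). Part (b) adapts the selection of good generators in randomized lattice rules (Kritzer et al., 2019). Both are proved in Appendix A.1.

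## 3 Multilevel Thinning

We thin with the kernel

$$\bar k=\frac1{2-k}=\sum_{j\ge0}2^{-j-1}k^j,$$

whose RKHS contains products and exponentials of functions in $\mathcal H_k$. Let $m$ be the least power of two with $m\ge N^{1/4}$, and put $M=m^2=2^L$. Take a step size $\gamma=e^{-C_s(1+B)}$ with $C_s$ large enough, and let $T=\lceil4\gamma^{-1}\log m\rceil$. Every rule and sample below uses fresh randomness. We describe the algorithm for one test function $h$. It is linear in $h$, so it defines a measure.

**Step 1: A Rough Potential.** Given a function $f$, reweight $s-1$ copies of $P_m$ by $e^{-f}$ and normalize them. Draw $M$ independent tuples from their product, and call the empirical measure $\nu[f]$. Starting from $f_0=0$, iterate

$$f_{t+1}=(1-\gamma)f_t+\gamma\int W(\cdot,y)\,\nu_t(\mathrm dy),\qquad \nu_t=\nu[f_t].$$

Set $f=f_T$, $\mu=\mu_f$ and $w=e^{-f}$.

**Step 2: An Adjoint Correction.** For a probability measure $\nu$ on $\mathcal X^{s-1}$, define

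$$A_\nu v(x)=(s-1)\,\mathrm{Cov}_{y\sim\nu}\big(W(x,y),\,v(y_1)\big).$$

Starting from $u_0=0$, iterate

$$u_{t+1}=(1-\gamma)u_t+\gamma\,(h-A_{\nu'_t}u_t),\qquad \nu'_t=\nu[f],$$

and set $u=u_T$. The remaining steps estimate the corrected value

$$\Theta=\mu(h)-\mathrm{Cov}_\mu\big(u,\ \Phi[\mu]-f\big).$$

With $Z=p(w)$ and $I(a)=\int W(x_1,\dots,x_s)\,a(x_1)\,w(x_2)\cdots w(x_s)\,\mathrm dp^{\otimes s}$, it equals

$$\Theta=\frac{p(hw)+p(ufw)}{Z}-\frac{p(uw)\,p(fw)}{Z^2}-\frac{I(uw)}{Z^s}+\frac{p(uw)\,I(w)}{Z^{s+1}}.\tag{4}$$

**Step 3: Weighted Rules.** After merging repeated tuples, $f$ and $u$ each involve at most $b$ sections $W(\cdot,y)$, where $b\lesssim m^{\min(s-1,2)}$ is a deterministic bound. Evaluating all of these sections at every node would be too expensive, so we subsample.

Pick $t<T$ with probability $\gamma(1-\gamma)^{T-1-t}$, then pick $y\sim\nu_t$ and $y'\sim\nu'_t$, and put

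$$\mathsf f=W(\cdot,y),\qquad \mathsf u=h-(s-1)\Big(u_t(y'_1)-\int u_t(z_1)\,\nu'_t(\mathrm dz)\Big)W(\cdot,y').$$

With the leftover probability, set both to zero. Their means are $f$ and $u$. Let $J=\lceil\log_2b\rceil$. For $j<J$, let $(f^{(j)},u^{(j)})$ be the average of $2^j$ independent copies of $(\mathsf f,\mathsf u)$, and let $(f^{(J)},u^{(J)})=(f,u)$.

For $a\in\{w,hw,fw,uw,ufw\}$, obtain $a^{(j)}$ by substituting $(f^{(j)},u^{(j)})$ for $(f,u)$, and set $a^{(-1)}=0$. Define the signed measure

$$S_n[a]=\sum_{j=0}^J\big(a^{(j)}-a^{(j-1)}\big)\,P_{n_j},$$

where $n_j$ is the least element of $\{1,2,4,\dots\}$ that is at least $n2^{-j/2}$. We estimate $p(a)$ by the total mass of $S_M[a]$.

**Step 4: Sparse Interactions.** To estimate $I(a)$, put $a_1=a$ and $a_2=\dots=a_s=w$. For each $i$, draw $S^i_l=S_{2^l}[a_i]$ for $0\le l\le L$. Set $\Delta^i_l=S^i_l-S^i_{l-1}$, with $S^i_{-1}=0$, and

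$$\hat I(a)=\sum_{l\in\mathbb N_0^s:\ |l|_1+|l|_\infty\le2L}\big(\Delta^1_{l_1}\otimes\cdots\otimes\Delta^s_{l_s}\big)(W).\tag{5}$$

Clip the estimates of $Z$, $p(fw)$ and $I(w)$ to $[e^{-B},e^B]$, $[-Be^B,Be^B]$ and $[-Be^{sB},Be^{sB}]$ respectively. Substituting all the estimates into (4) gives $\hat\pi(h)$.

Each step has a classical ancestor. Step 1 is entropic mirror descent, in the spirit of Nitanda et al. (2021). Step 2 follows the adjoint error correction of Pierce and Giles (2000). Step 3 is a multilevel decomposition (Heinrich, 1998), and Step 4 is a construction of Smolyak (1963) type. Its index set is dictated by the two bounds in (3).

**Assumption 3.1 (Convexity).** $F$ is convex along mixtures of probability measures.

**Assumption 3.2 (RKHS sections).** The kernel $k$ is measurable, $\mathcal H_k$ is separable, $k(x,x)\le1$ and $\|1\|_k\le2$. Moreover $\|W(\cdot,y)\|_k\le B$ for all $y\in\mathcal X^{s-1}$.

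The condition on the constant function can always be arranged by passing to $(1+k)/2$. Chen et al. (2026) place the RKHS condition on $\nabla_1q_2$. We place it on the values of the interaction and require no derivatives.

**Theorem 3.3 (Upper bound).** *Suppose Assumptions 3.1 and 3.2 hold. For every $N\ge2$, multilevel thinning returns a random signed measure $\hat\pi$ with $\lesssim\sqrt N$ atoms such that*

$$\mathbb E|\hat\pi(h)-\pi(h)|\lesssim\frac{\|h\|_k}{\sqrt N}\qquad\text{for every }h\in\mathcal H_k.$$

*Given the base rules, it uses $\lesssim N^{s/(s+1)}$ evaluations of $W$ and other operations.*

*The base rules do not depend on $W$ or $h$. They cost $\lesssim N$ draws from $p$, evaluations of $k$ and operations. If $p$ is uniform on $\mathbb T^d$ and $k$ is continuous and stationary, they cost $\lesssim d\sqrt N$.*

The proof is in Appendix A.2. No constant depends on $d$, $p$ or a log-Sobolev constant.

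For the converse, fix $p$, $k$, $s$ and $h$. Let $e_n$ be the least worst-case mean absolute error for $\pi(h)$ achievable by an adaptive randomized algorithm with $n$ queries. The worst case is over all $W$ satisfying both assumptions with $B=1$. A query returns the value of $W$ and any of its derivatives at one point. All other computation is free.

**Theorem 3.4 (Lower bound).** *Let $p$ be the standard Gaussian on $\mathbb R^d$ or the uniform law on $\mathbb T^d$, and let $s\ge2$. In each case below, there are $h\in\mathcal H_k$ and $c>0$ such that the bound holds for all $n\ge2$.*

*(a) For every $d$, there is a continuous kernel $k$ with $e_n\ge c\,n^{-(s+1)/(2s)}/\log n$.*

*(b) Let $k=(1+k_0)/2$, where $k_0(x,x)\le1$ and $\mathcal H_{k_0}$ is the Sobolev space of integer order $d/2+\alpha$, with $\alpha>0$. Then $e_n\ge c\,n^{-(s+1)/(2s)-\alpha/(sd)}$.*

The proof is in Appendix A.3. By (a), error $N^{-1/2}$ requires $N^{s/(s+1)}$ interactions up to logarithms. By (b), no smaller exponent holds in all dimensions, even for Matérn kernels of bounded smoothness. If $p$ is available only through samples, the $N$ draws in Theorem 3.3 are also necessary, because the case $W=0$ includes estimating the mean of a Bernoulli variable.

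**Remark 3.5 (Bounded test functions).** Any measurable $h$ with $|h|\le1$ that is specified in advance is covered by using the kernel $(1+k+h\otimes h)/3$ and the general base rules. So every bounded observable of $\pi$ can be computed to accuracy $N^{-1/2}$ with $\lesssim N^{s/(s+1)}$ interactions.

**Remark 3.6 (Sufficient conditions).** The three applications of Chen et al. (2026) fit with $s=2$.

1. *Two-layer networks with squared loss.* Their condition $\sup_z\|\Psi(z,\cdot)\|_k<\infty$ on the neurons, together with integrable labels, gives Assumption 3.2.
2. *Quantization with maximum mean discrepancy.* Take $k=(1+\varkappa)/2$, where $\varkappa$ is the normalized kernel of the discrepancy.
3. *Predictively oriented posteriors.* Their condition $\sup_y\|x\mapsto p_x(y)\|_k<\infty$ on the model density suffices when the scoring kernel is stationary and integrable.

Outside the torus case, the saving below $N$ matters when $k$ is cheaper than $W$, or when the base rules are reused across objectives. If $k$ is as expensive as $W$, the total cost is $\lesssim N$.

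**Remark 3.7 (Temperature).** Since $B$ scales like $1/\sigma$, our constants are exponential in $1/\sigma$, as is the constant of Chen et al. (2026). This is unavoidable under our assumptions. Let $p$ be uniform on $D$ points, let $h$ indicate half of them, and let $k=(1+h\otimes h+\sum_i\mathbb 1_i\otimes\mathbb 1_i)/3$. For an unknown $i$, take $W(x,y)=-\log(9D)\,(\mathbb 1_i(x)+\mathbb 1_i(y))$. Then $B=O(\log D)$ and $\pi(\{i\})>0.9$. Mean error $0.1$ reveals the half containing $i$ with probability at least $3/4$, and this search needs $\Omega(D)=e^{\Omega(B)}$ queries.

## 4 Conclusions, Limitations & Future Work

Under an RKHS assumption, integrating against a convex mean-field minimizer to accuracy $\varepsilon$ takes $\varepsilon^{-2s/(s+1)}$ interactions, up to logarithms. This is below the Monte Carlo cost $\varepsilon^{-2}$ for every order $s$.

The guarantee concerns integrals. The output has signed weights, and we do not obtain the relative-entropy guarantee that KT-MFLD gives for its particles. We also do not treat non-polynomial losses, and we have not tested the method numerically. It remains open whether an unweighted output is possible at the same cost, and whether base rules for Gaussian $p$ can be built in near-linear time in their size, with polynomial dependence on $d$.

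## Appendix A: Proofs

### A.1 Proof of Proposition 2.1

For $n=1$, use one draw from $p$.

**Part (a).** We first construct signs $\chi_i$ for vectors $v_1,\dots,v_n$ of norm at most one in a Hilbert space. Put $c=4\log2n$, $\psi_i=\sum_{j\le i}\chi_jv_j$ and $a_i=\langle\psi_{i-1},v_i\rangle/c$. If $|a_i|\le1$, draw $\chi_i\in\{\pm1\}$ with mean $-a_i$. Otherwise declare failure and, for the analysis only, continue with $\chi_i=-a_i$.

The variables $\xi_i=\chi_i+a_i$ are martingale differences, each conditionally confined to an interval of length two. The map $\chi\mapsto\xi$ is deterministic, linear and invertible. For every real vector $\chi$,

$$\langle\chi,\xi\rangle=\|\chi\|^2+\frac1{2c}\Big(\|\psi_n\|^2-\sum_i\chi_i^2\|v_i\|^2\Big)\ge\frac12\|\chi\|^2+\frac1{2c}\|\psi_n\|^2.$$

Hence the linear maps $\xi\mapsto\chi$ and $\xi\mapsto\psi_n$ have norms at most $2$ and $\sqrt c$. The same holds for each prefix. Azuma's inequality gives $\mathbb P(|a_i|>1)\le2e^{-c/2}$, so failure has probability at most $1/(2n)$. On failure, output fresh uniform signs instead. The output law is symmetric under negation, and for all $z$ and $g$,

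$$\mathbb E\langle z,\chi\rangle^2\le5\|z\|^2,\qquad \mathbb E\Big\langle g,\sum_i\chi_iv_i\Big\rangle^2\le(c+1)\|g\|^2.\tag{6}$$

To build $P_n$, pool four independent copies of $P_{n/2}$ and split the $2n$ points into pairs $(x_i,x_i')$. Apply the walk to $v_i=\frac12(\bar k(x_i,\cdot)-\bar k(x_i',\cdot))$, and keep the point selected by each sign. This changes the pooled average of $g$ by $\frac1{2n}\sum_i\chi_i(g(x_i)-g(x_i'))$, which has conditional mean zero. So $P_n$ is unbiased, and by (6) the variance $V_n$ of $P_n(g)$ satisfies

$$V_n\le\tfrac14V_{n/2}+\min\big\{(c+1)\|g\|_{\bar k}^2/n^2,\ 5p(g^2)/n\big\}.$$

This recursion gives (3). The cost obeys $\mathrm{cost}(n)=4\,\mathrm{cost}(n/2)+O(n^2)$.

**Part (b).** Let $\lambda_\omega\ge0$, for $\omega\in\mathbb Z^d$, be the Fourier coefficients of $\bar k$. Then $\sum\lambda_\omega\le1$ and $\|g\|_{\bar k}^2=\sum|\hat g_\omega|^2/\lambda_\omega$. Put $\ell=\log_2n$ and $D_n(t)=\frac1n\sum_{j=0}^{n-1}e^{2\pi\mathrm ijt}$.

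Among $2\ell$ independent uniform points of $\mathbb T^d$, let $z$ minimize

$$Q(z)=\frac4{n^2}\sum_{0\le i,j<n/2}\bar k(iz,jz)=\sum_\omega\lambda_\omega|D_{n/2}(\omega\cdot z)|^2.$$

By stationarity, each score takes $O(n)$ evaluations. For a uniform candidate, $\mathbb E(Q-\lambda_0)\le2/n$. By Markov's inequality, the chosen $z$ therefore has $Q(z)-\lambda_0\le4/n$, except with probability $n^{-2}$.

Call $\omega\ne0$ *resonant* if $\omega\cdot z$ is within $1/n$ of an integer. A union bound over the candidates shows that each $\omega$ is resonant with probability at most $4\ell/n$. A resonant $\omega$ has $|D_{n/2}(\omega\cdot z)|^2\ge0.4$. Outside the exceptional event, it therefore has $\lambda_\omega\le10/n$. A nonresonant $\omega\ne0$ has $|D_n(\omega\cdot z)|\le1/2$.

Draw $x_0$ uniformly. Let $P_n$ be the law, given $(x_0,z)$, of $x_0+Yz$, where $Y$ is a sum of $\ell$ independent uniform variables on $\{0,\dots,n-1\}$. Its weights are computed by $\ell$ running sums. It is unbiased, and Parseval's identity in $x_0$ gives

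$$\mathbb E|P_n(g)-p(g)|^2=\sum_{\omega\ne0}|\hat g_\omega|^2\,\mathbb E|D_n(\omega\cdot z)|^{2\ell}\le\sum_{\omega\ne0}|\hat g_\omega|^2\Big(\frac2{n^2}+\frac{4\ell}n\mathbb 1\{\lambda_\omega\le10/n\}\Big).$$

Both bounds in (3) follow. ∎

### A.2 Proof of Theorem 3.3

We take $\|h\|_k\le1$. We may assume $N\ge e^{C_s(1+B)}$ for a large $C_s$, since otherwise we run the algorithm at that value. We use throughout that $\|g\|_\infty\le\|g\|_k$, and that $\mathrm d\mu_g/\mathrm dp\in[e^{-2B},e^{2B}]$ when $\|g\|_k\le B$. The functions $f_*$, $f_t$ and $f^{(j)}$ are averages of sections of $W$ and of zero, so all have norm at most $B$.

**Lemma A.1 (Products).** *Let $G=g_1\cdots g_j$ with $j\le3$, and let $\|f\|_k,\|f'\|_k\le B$. Then*

$$\|Ge^{-f}\|_{\bar k}\le C\prod_i\|g_i\|_k,\qquad \|G(e^{-f}-e^{-f'})\|_{\bar k}\le C\|f-f'\|_k\prod_i\|g_i\|_k.$$

*Proof.* A product of $r$ functions in $\mathcal H_k$ has $\mathcal H_{k^r}$-norm at most the product of their norms (Aronszajn, 1950). Also $\|\cdot\|_{\bar k}\le2^{(r+1)/2}\|\cdot\|_{k^r}$. Expand the exponentials in power series and sum these bounds. For the second claim, use $f^r-f'^r=(f-f')\sum_{i<r}f^if'^{\,r-1-i}$. ∎

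**Lemma A.2 (Thinned sources).** *Let $\|f\|_k\le B$, $\nu=\nu[f]$, $v\in\mathcal H_k$ and $x\in\mathcal X$. If $G(y)$ is $v(y_1)$ or $v(y_1)W(x,y)$, then*

$$\mathbb E\big|\nu(G)-\mu_f^{\otimes(s-1)}(G)\big|^2\lesssim\|v\|_k^2/M.$$

*Moreover, $\mathbb E\,\mathrm{Var}_{y\sim\nu}(v(y_1))\le C\,\mathrm{Var}_{\mu_f}(v)$.*

*Proof.* Let $\hat\mu$ be one reweighted and normalized copy of $P_m$. Then

$$\hat\mu(g)-\mu_f(g)=\frac{(P_m-p)\big((g-\mu_f(g))e^{-f}\big)}{P_m(e^{-f})}.$$

The denominator is at least $e^{-B}$. For $g=g_1g_2$, (3) and Lemma A.1 bound the second moment by $\lesssim\|g_1\|_k^2\|g_2\|_k^2/M$.

Now replace the $s-1$ independent factors by $\mu_f$ one at a time. At each replacement, integrating $G$ over the other coordinates leaves a function $g_1g_2$ with $\|g_1\|_k\|g_2\|_k\le C\|v\|_k$. This function is independent of the factor being replaced, so the preceding bound applies. Drawing the $M$ tuples adds variance at most $\|G\|_\infty^2/M$.

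For the last claim, bound the variance by the second moment about $\mu_f(v)$. Then use $\hat\mu\le e^{2B}P_m$, unbiasedness of $P_m$, and $p\le e^{2B}\mu_f$. ∎

**Lemma A.3 (Rough potential).** *The output of Step 1 satisfies $\mathbb E\,\mathrm{Var}_\mu(f-f_*)\lesssim1/M$.*

*Proof.* Put $\mu_t=\mu_{f_t}$, $\delta_t=f_t-f_*$ and $K_t=\mathrm{KL}(\pi\|\mu_t)$. Let $e_t=\int W(\cdot,y)\nu_t(\mathrm dy)-\Phi[\mu_t]$. Lemma A.2 with $v=1$ gives $\mathbb E\,p(e_t^2)\lesssim1/M$.

Differentiating along $\mu^r=\mu_{f_*+r\delta_t}$ gives

$$K_t=\int_0^1(1-r)\,\mathrm{Var}_{\mu^r}(\delta_t)\,\mathrm dr,\qquad (\pi-\mu_t)(e_t)=\int_0^1\mathrm{Cov}_{\mu^r}(e_t,\delta_t)\,\mathrm dr.$$

Hence $\mathrm{Var}_{\mu_t}(\delta_t)\le CK_t$ and $(\pi-\mu_t)(e_t)\le K_t/4+Cp(e_t^2)$.

The update is $f_{t+1}=f_t+\gamma g_t$, where $g_t=\Phi[\mu_t]-\Phi[\pi]-\delta_t+e_t$ and $|g_t|\le2B$. Since $e^x\le1+x+x^2$ for $|x|\le1$,

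$$K_{t+1}-K_t=\gamma\pi(g_t)+\log\mu_t(e^{-\gamma g_t})\le\gamma(\pi-\mu_t)(g_t)+\gamma^2\,\mathrm{Var}_{\mu_t}(g_t).$$

Three further facts bound the right-hand side.

- Convexity of $F$ gives $(\pi-\mu_t)(\Phi[\mu_t]-\Phi[\pi])\le0$.
- We have $(\pi-\mu_t)(\delta_t)=K_t+\mathrm{KL}(\mu_t\|\pi)\ge K_t$.
- Pinsker's inequality gives $\|\Phi[\mu_t]-\Phi[\pi]\|_\infty\le sB\sqrt{2K_t}$, so $\mathrm{Var}_{\mu_t}(g_t)\le C(K_t+p(e_t^2))$.

These constants do not depend on $\gamma$. For $\gamma$ small enough, we obtain

$$K_{t+1}\le(1-\gamma/2)K_t+C\gamma\,p(e_t^2).$$

Since $K_0\le2B$ and $(1-\gamma/2)^T\le1/M$, it follows that $\mathbb EK_T\lesssim1/M$. ∎

Write $A=A_{\mu^{\otimes(s-1)}}$ and $|v|_\mu=\mathrm{Var}_\mu(v)^{1/2}$. The operator $A$ annihilates constants. It is symmetric for the form $\mathrm{Cov}_\mu$ because $W$ is symmetric. For bounded $v$, the quantity $\mathrm{Cov}_\mu(v,Av)$ is the second derivative of $F$ along $(1+r(v-\mu(v)))\mu$ at $r=0$. Therefore $0\le A\le sB$ for this form.

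**Lemma A.4 (Adjoint).** *Let $\rho=u+Au-h$. Conditionally on Step 1, $\mathbb E|\rho|_\mu^2\lesssim1/M$ and $\mathbb E\|\mathsf u\|_k^2\le C$.*

*Proof.* Put $E_t=(A_{\nu'_t}-A)u_t$, $X_t^2=\mathbb E|u_t|_\mu^2$ and $Y_t^2=\mathbb E\|u_t\|_k^2$. Applying Lemma A.2 to each integral in the covariance gives $\mathbb E|E_t|_\mu^2\le\vartheta^2Y_t^2$, with $\vartheta\lesssim M^{-1/2}$. Also $\|A_\nu v\|_k\le sB\,\mathrm{Var}_\nu(v(y_1))^{1/2}$, so the last claim of that lemma gives $\mathbb E\|A_{\nu'_t}u_t\|_k^2\le C_1^2X_t^2$ for some $C_1\le C$.

For $\gamma\le1/(1+sB)$, the operator $\mathrm{Id}-\gamma(\mathrm{Id}+A)$ contracts $|\cdot|_\mu$ by the factor $1-\gamma$. Thus

$$X_{t+1}\le(1-\gamma)X_t+\gamma(1+\vartheta Y_t),\qquad Y_{t+1}\le(1-\gamma)Y_t+\gamma(1+C_1X_t).$$

Our lower bound on $N$ ensures $\vartheta(1+2C_1)\le1$. Induction then gives $X_t\le2$ and $Y_t\le1+2C_1$.

The residuals $\rho_t=u_t+Au_t-h$ satisfy $\rho_0=-h$ and

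$$\rho_{t+1}=\big(\mathrm{Id}-\gamma(\mathrm{Id}+A)\big)\rho_t-\gamma(\mathrm{Id}+A)E_t.$$

Hence $(\mathbb E|\rho|_\mu^2)^{1/2}\le(1-\gamma)^T+C\vartheta\lesssim M^{-1/2}$. Finally,

$$\mathbb E\|\mathsf u\|_k^2\le2+2s^2B^2\max_t\mathbb E\,\mathrm{Var}_{\nu'_t}(u_t(y_1))\le C.\qquad∎$$

**Lemma A.5 (The correction squares the error).** $\mathbb E|\Theta-\pi(h)|\lesssim1/M$.

*Proof.* Put $\delta=f_*-f$, $\bar\delta=\delta-\mu(\delta)$ and $\tau=|\delta|_\mu$. We have $\mathrm d\pi/\mathrm d\mu=e^{-\bar\delta}/\mu(e^{-\bar\delta})$ and $|\bar\delta|\le4B$. Taylor's theorem gives

$$\|\pi-(1-\bar\delta)\mu\|_{\mathrm{TV}}\le C\tau^2,\qquad \|\pi-\mu\|_{\mathrm{TV}}\le C\tau.$$

Up to remainders bounded uniformly by $C\tau^2$, it follows that

$$\pi(h)\approx\mu(h)-\mathrm{Cov}_\mu(h,\delta),\qquad \Phi[\pi]\approx\Phi[\mu]-A\delta.$$

The second relation comes from expanding $\pi^{\otimes(s-1)}$ around $\mu^{\otimes(s-1)}$. By (2), it says that $\Phi[\mu]-f\approx\delta+A\delta$. Symmetry of $A$ gives $\mathrm{Cov}_\mu(u,\delta+A\delta)=\mathrm{Cov}_\mu(h+\rho,\delta)$. Therefore

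$$|\Theta-\pi(h)|\le|\rho|_\mu\,\tau+C(1+\|u\|_k)\,\tau^2.$$

The number $\tau$ is determined by Step 1. Apply Lemma A.4 conditionally on that step, and then Lemma A.3. ∎

From now on, $\mathbb E'$ denotes expectation conditional on Steps 1 and 2. Put $U_a^2=1+\mathbb E'\|\mathsf u\|_k^2$ if $a\in\{uw,ufw\}$, and $U_a=1$ otherwise. Lemma A.4 gives $\mathbb EU_a^2\le C$.

**Lemma A.6 (Weighted rules).** *For $n\le M$ and bounded $g$,*

$$\mathbb E'\big|S_n[a](g)-p(ag)\big|^2\lesssim U_a^2\min\big\{\|g\|_k^2/n^2,\ p(g^2)/n\big\}.$$

*The measure $S_n[a]$ has $\lesssim n$ atoms, and its weights cost $\lesssim n\sqrt b+b$ to compute.*

*Proof.* Define $\|a\|_*=\sup\{\|ag\|_{\bar k}:\|g\|_k\le1\}$. Taking $g$ constant shows that $\|a\|_\infty\le2\|a\|_*$. Averaging independent Hilbert-space variables gives

$$\mathbb E'\|f^{(j)}-f\|_k^2\le2^{-j}B^2,\qquad \mathbb E'\|u^{(j)}-u\|_k^2\le2^{-j}\,\mathbb E'\|\mathsf u\|_k^2.$$

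To compare $a^{(j)}$ with $a$, first replace $u^{(j)}$ by $u$, and then $f^{(j)}$ by $f$. Lemma A.1 and $\|u\|_k^2\le\mathbb E'\|\mathsf u\|_k^2$ show that $d_j=a^{(j)}-a^{(j-1)}$ satisfies $\mathbb E'\|d_j\|_*^2\le CU_a^22^{-j}$. This includes $j=0$.

We have $\sum_jd_j=a$. Given the $d_j$, the error is therefore a sum of the independent centered terms $(P_{n_j}-p)(d_jg)$. By (3), the $j$th term has second moment

$$\lesssim U_a^2\,2^{-j}\min\big\{2^j\|g\|_k^2/n^2,\ 2^{j/2}p(g^2)/n\big\}.$$

Summing over $j$ gives the error bound. Evaluating $d_j$ at one node costs $O(2^j)$, and $n_j\le1+2n2^{-j/2}$. These give the two counts. ∎

**Lemma A.7 (Sparse interactions).** *For $a\in\{w,uw\}$, we have $\mathbb E'|\hat I(a)-I(a)|^2\lesssim U_a^2/M^2$. Given the weighted rules, (5) costs $\lesssim M^{2s/(s+1)}$.*

*Proof.* Add a final level $\Delta^i_{L+1}=a_ip-S^i_L$. Then $I(a)$ is the sum of $(\bigotimes_i\Delta^i_{l_i})(W)$ over all $l\in\{0,\dots,L+1\}^s$. Lemma A.6 gives, at every level $r$,

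$$\mathbb E'|\Delta^i_r(g)|^2\lesssim U_{a_i}^2\min\big\{4^{-r}\|g\|_k^2,\ 2^{-r}p(g^2)\big\}.\tag{7}$$

At $r=0$ we have also used $\|a_i\|_\infty\le CU_{a_i}$.

Fix $l$, and relabel the slots so that $l_1=|l|_\infty$. Let

$$G=\int W(\cdot,y)\,\big(\Delta^2_{l_2}\otimes\cdots\otimes\Delta^s_{l_s}\big)(\mathrm dy)\in\mathcal H_k.$$

The slots are conditionally independent. For $e\in\mathcal H_k$, apply the second bound of (7) successively in slots $2,\dots,s$:

$$\mathbb E'\langle G,e\rangle_k^2\lesssim\prod_{i\ge2}\big(U_{a_i}^22^{-l_i}\big)\int\langle W(\cdot,y),e\rangle_k^2\,p^{\otimes(s-1)}(\mathrm dy).$$

Summing over an orthonormal basis gives $\mathbb E'\|G\|_k^2\lesssim B^2\prod_{i\ge2}U_{a_i}^22^{-l_i}$. Now apply the first bound of (7) in slot 1:

$$\mathbb E'|\Delta^1_{l_1}(G)|^2\lesssim U_a^2\,2^{-|l|_1-|l|_\infty}.$$

At most $(L+2)^s$ terms are omitted from (5), and each has $|l|_1+|l|_\infty>2L$. This proves the error bound.

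A retained term costs $\lesssim2^{|l|_1}$. Since $|l|_\infty\ge|l|_1/s$, it has $|l|_1\le2Ls/(s+1)$. ∎

**Completion of the proof.** By Lemma A.6 with $g=1$ and Lemma A.7, every integral in (4) is estimated with root mean square error $\lesssim1/M$. Clipping does not increase these errors.

Formula (4) is a linear combination of $p(hw)$, $p(ufw)$, $p(uw)$ and $I(uw)$, each of which has second moment at most $C$. The coefficients are functions of $Z$, $p(fw)$ and $I(w)$, and on the clipping ranges they are bounded by $C$ and $C$-Lipschitz. Cauchy–Schwarz gives $\mathbb E|\hat\pi(h)-\Theta|\lesssim1/M$. Lemma A.5 and $M\ge\sqrt N$ then give the claimed error.

In each iteration of Steps 1 and 2, we evaluate sums of at most $b$ sections at $\lesssim m$ nodes and draw $M$ tuples. Since $T\lesssim1$, the costs are as follows.

| | $s=2$, $b\lesssim N^{1/4}$ | $s\ge3$, $b\lesssim N^{1/2}$ |
|---|---|---|
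| Steps 1 and 2: $mb+M$ | $N^{1/2}$ | $N^{3/4}$ |
| Step 3: $M\sqrt b$ | $N^{5/8}$ | $N^{3/4}$ |
| Step 4: $M^{2s/(s+1)}$ | $N^{2/3}$ | $N^{s/(s+1)}$ |

The last row dominates in both cases.

No random choice and no clipped quantity depends on $h$. So $\hat\pi(h)$ is a linear function of the values of $h$ at $\lesssim M$ nodes, and it defines a signed measure. Reverse-mode differentiation computes all its weights with constant-factor overhead (Baur and Strassen, 1983).

Finally, the algorithm uses $\lesssim1$ base rules, of predetermined sizes at most $M$. Proposition 2.1 bounds their cost, and $\bar k$ is stationary whenever $k$ is. ∎

### A.3 Proof of Theorem 3.4

In this section, constants may depend on $d$, $s$ and $k$, but not on $D$ or $\lambda$.

**Bumps.** Fix a nonzero smooth $\varphi:\mathbb R^d\to[0,1]$ with compact support in $(0,1)^d$. For $R=2^j$ and $D=R^d$, let $\varphi_i(x)=\varphi(2Rx-i)$, where $i\in\{0,\dots,R-1\}^d$. These functions have disjoint supports in $[0,\frac12]^d$, and $p(\varphi_i)\asymp1/D$. Let $h$ be smooth and $[0,1]$-valued, equal to one on $[0,\frac12]^d$ and supported in $(-\frac14,\frac34)^d$.

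We need a number $\Gamma\ge1$ with $\|\sum_ic_i\varphi_i\|_k\le\Gamma\|c\|_2$ for all $c$. For part (a), write $\varphi_{j,i}$ for the bumps at scale $2^j$, and take

$$k=\frac14\Big(1+h\otimes h+\sum_{j\ge1}j^{-2}\sum_i\varphi_{j,i}\otimes\varphi_{j,i}\Big).$$

This kernel is continuous and satisfies the conditions on $k$ in Assumption 3.2, with $\Gamma=2j$. For part (b), scaling and disjointness of the supports give $\Gamma=O(R^\alpha)$. In both cases $h\in\mathcal H_k$.

**Instances.** Index $\theta\in[-1,1]^{\binom Ds}$ by the $s$-element sets $S$ of bumps, and write $z_S=\prod_{i\in S}z_i$. For $0<\lambda\le1/(4s\Gamma)$ and an absolute constant $\kappa\in(0,1]$, set

$$F_\theta(\mu)=G_\theta\big((\mu(\varphi_i))_i\big),\qquad G_\theta(z)=\lambda\Big(\|z\|_2^2+\frac\kappa{\sqrt D}\sum_S\theta_Sz_S\Big).$$

The corresponding interaction is

$$W_\theta(x_1,\dots,x_s)=s\lambda\Big[\binom s2^{-1}\sum_{r<r'}\sum_i\varphi_i(x_r)\varphi_i(x_{r'})+\frac{\kappa}{s!\sqrt D}\sum_{i_1,\dots,i_s\text{ distinct}}\theta_{\{i_1,\dots,i_s\}}\prod_r\varphi_{i_r}(x_r)\Big].$$

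Each section is a constant of size at most $s\lambda$ plus a combination $\sum_ic_i\varphi_i$ with $\|c\|_2\le2s\lambda$. So Assumption 3.2 holds with $B=1$. Near any point, $W_\theta$ depends on at most one $\theta_S$, so a query reveals at most one coordinate of $\theta$.

Now let $\theta$ consist of independent uniform signs. The Hessian of $\sum_S\theta_Sz_S$ is $\sum_{|S'|=s-2}z_{S'}H^{S'}$. Here $H^{S'}$ is symmetric, with entry $\theta_{S'\cup\{i,i'\}}$ for distinct $i,i'\notin S'$ and zeros elsewhere. Each $H^{S'}$ has operator norm $O(\sqrt D)$, with an absolute constant, except with probability $4e^{-D}$ (Vershynin, 2018, Section 4.4). Also $\sum_{S'}z_{S'}\le1$ when $z\ge0$ and $\sum_iz_i\le1$. For small $\kappa$ and large $D$, a union bound shows that $F_\theta$ is convex with probability at least $3/4$.

**Every sign moves the answer.** For $c\in[-1,1]^D$, let $\mu^c$ be the Gibbs measure with potential $\sum_ic_i\varphi_i$, and let $z_i(c)=\mu^c(\varphi_i)\asymp1/D$. Equation (2) becomes

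$$c=\nabla G_\theta(z(c)).$$

The right-hand side takes values in $[-3\lambda,3\lambda]^D$. Its Jacobian is $-\nabla^2G_\theta\,\Sigma$, where $\Sigma_{ii'}=\mathrm{Cov}_{\mu^c}(\varphi_i,\varphi_{i'})$. The absolute column sums of $\Sigma$ are at most $2\max_iz_i=O(1/D)$, and those of $\nabla^2G_\theta$ are at most $2+\sqrt D$. So the Jacobian has $\ell^1$ operator norm $O(D^{-1/2})$.

For large $D$ and every $\theta\in[-1,1]^{\binom Ds}$, there is thus a unique fixed point $c(\theta)$, and it is differentiable in $\theta$. Write $\pi_\theta=\mu^{c(\theta)}$. This is the minimizer whenever $F_\theta$ is convex.

The derivative $v=\partial c/\partial\theta_S$ solves $v=g-\nabla^2G_\theta\,\Sigma v$, where $g=\lambda\kappa D^{-1/2}\nabla_zz_S$. The vector $g$ is nonnegative, with $\|g\|_1\asymp\lambda D^{1/2-s}$, and $\|v-g\|_1=O(D^{-1/2})\|g\|_1$. Since $h=1$ on every bump,

$$-\frac{\partial\pi_\theta(h)}{\partial\theta_S}=\sum_iv_i\,\mathrm{Cov}_{\pi_\theta}(h,\varphi_i)=(1-\pi_\theta(h))\sum_iz_iv_i\ \ge\ \delta:=c_1\lambda D^{-s-1/2}$$

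for large $D$ and some $c_1>0$. Here we used $1-\pi_\theta(h)\ge e^{-2}(1-p(h))>0$.

**Unqueried signs.** Given $n$, choose an admissible $D\asymp n^{1/s}$ that is large enough for the above and has $\binom Ds\ge2n$. Run the algorithm on $W_\theta$, stopping it after $n$ queries. Condition on its internal randomness and on the signs that its queries have touched. Its output is then fixed, while $K\ge\frac12\binom Ds$ signs remain independent and uniform.

Raising any one of these signs lowers $\pi_\theta(h)$ by at least $2\delta$. So the sign patterns for which $\pi_\theta(h)$ lies in a given interval of length $\delta$ form an antichain. As in Erdős (1945), Sperner's theorem bounds their probability by $2^{-K}\binom K{\lfloor K/2\rfloor}\le K^{-1/2}$.

With probability at least $1/2$, the error is therefore at least $\frac\delta2\lfloor\sqrt K/2\rfloor$. With probability at least $1/4$, the same holds and $F_\theta$ is convex. Hence some admissible instance has mean error at least a constant times

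$$\delta D^{s/2}\asymp\lambda D^{-(s+1)/2}\asymp\lambda\,n^{-(s+1)/(2s)}.$$

Taking $\lambda=1/(4s\Gamma)$, with $\Gamma=O(\log n)$ in case (a) and $\Gamma=O(n^{\alpha/(sd)})$ in case (b), proves the theorem. ∎
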